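# Surface Area and the Complexity of Logconcave Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any logconcave distribution can be sampled to high accuracy from a warm start with $\widetilde O(S^2\Lambda)$ evaluation queries, where $S$ is the surface area of its density and $\Lambda$ bounds its covariance. The algorithm is In-and-Out on an exponential lift whose rate is tuned automatically, so it needs no inner ball or smoothness parameter. This recovers the unified rate of Kook and Vempala and can improve it by a factor of $d$. The warm start is indispensable: some symmetric, nearly isotropic convex bodies take $\widetilde O(d)$ queries from a warm start, but $\widetilde\Omega(d^2)$ queries for any algorithm that starts from the center.

## 1 Introduction

Let $\pi$ be a probability measure on $\mathbb R^d$, $d\ge2$, with density $f\propto e^{-V}$, where $V:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is closed and convex. Suppose that $\|\operatorname{cov}\pi\|\le\Lambda$ and that
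$$\{x: V(x)-\inf V\le 10d\}\ \text{ contains a ball of radius } r. \tag{ground-set}$$
Kook and Vempala [KV26] showed that $\widetilde O(d^2\Lambda/r^2)$ evaluations of $V$ then suffice to sample from a warm start. This one bound gives $d^2$ for isotropic convex bodies and $\kappa d$ for densities with condition number $\kappa$.

The radius $r$ is fragile, however. Cutting two opposite caps of relative volume $d^{-10}$ from a Euclidean ball shrinks $r$ by nearly $\sqrt d$, although a warm chain will hardly ever see the cuts. This suggests the following question:

*Which feature of the target sets the step size of the lifted sampler, and can an algorithm exploit it without being told its value?*

Our answer is the *surface area* of the density [MR13, BCF14],
$$S:=\int_0^{\max f}\operatorname{area}(\partial L_u)\,du,\qquad L_u:=\{f\ge u\}.$$
For the uniform distribution on a convex body $K$, it equals $\operatorname{area}(\partial K)/\operatorname{vol}K$. When $V$ is finite everywhere, the coarea formula gives $S=\mathbb E_\pi\|\nabla V\|$. Below, $\mathcal R_q$ is the Rényi divergence, and $M_q:=\|d\pi_0/d\pi\|_{L^q(\pi)}$ for an initial distribution $\pi_0$ from which we can draw.

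**Theorem 1.1** (Complexity from a warm start). *Let $\pi\propto e^{-V}$ be logconcave with $\|\operatorname{cov}\pi\|\le\Lambda$, and let $\varepsilon\in(0,\frac12]$ and $q\ge2$. Assume either that $M_\infty\le10$, or that $M_q\le10$ and $q\ge\log(S^2\Lambda/\varepsilon)$. There is an algorithm, whose only parameters are $q,\varepsilon,\Lambda$, that returns $X^*$ with $\mathcal R_q(\operatorname{law}X^*\,\|\,\pi)\le\varepsilon$ using*
$$O\Big(q\,S^2\Lambda\,\log\frac1\varepsilon\,\log\frac{qS^2\Lambda}{\varepsilon}\Big)$$
*evaluation queries and $O(\log^2(qS^2\Lambda/\varepsilon))$ draws from $\pi_0$, both in expectation.*

The usual regularity assumptions are all ways of bounding $S$. The algorithm attains the best of the resulting rates without knowing which assumption holds.

**Corollary 1.2** (Special cases). *In Theorem 1.1,*

1. *$S^2\Lambda\le121\,d^2\Lambda/r^2$ under (ground-set);*
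2. *$S^2\Lambda\le\Lambda\,\mathbb E_\pi[\operatorname{tr}\nabla^2V]$ if $V\in C^2(\mathbb R^d)$;*
3. *$S^2\Lambda\le L^2\Lambda$ if $V$ is $L$-Lipschitz.*

The first item is the rate of [KV26], although our threshold on $q$ has $\log\frac1\varepsilon$ where theirs has $\log\log\frac1\varepsilon$. The second contains the rate $\kappa d$ and needs only average smoothness.

For a strict improvement, take $f\propto\prod_i(1-x_i^2)_+^2$ in an unknown orthonormal basis. Here $\Lambda=1/7$ and $r=1$, so the earlier bound is $\widetilde O(d^2)$. But $S^2=(\int\|\nabla f\|)^2\le\int\|\nabla f\|^2/f=10d$, so ours is $\widetilde O(d)$.

For well-conditioned densities, the rate $\widetilde O(\kappa d)$ is also attainable given only the mode [ALPW24]. One might expect the same of $S^2\Lambda$. This fails by nearly a factor of $d$.

**Theorem 1.3** (Separation of warm and cold starts). *For every large $d$, there is a family of origin-symmetric convex bodies $K\subset\mathbb R^d$ whose uniform distributions $\pi$ satisfy*
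$$B(0,1)\subset K\subset B(0,C\sqrt d),\qquad \frac{c}{\log d}\,I\preceq\operatorname{cov}\pi\preceq CI,\qquad S^2\le Cd\log d,$$
*with the following property. Any randomized algorithm that, using only a membership oracle, samples every member to total variation distance $1/2$ makes $\Omega(d^2/\log^6d)$ queries in expectation on some member.*

By Theorem 1.1, these bodies need only $\widetilde O(d)$ queries from a warm start. Each is an ellipsoid with axis ratio $O(\sqrt{\log d})$, from which at most a $1/d$ fraction of the volume has been cut.

Surface area has appeared before in uniform sampling. Kannan, Lovász, and Simonovits [KLS97] used it to bound the average local conductance of the ball walk. The closest result to Theorem 1.1 is that of Vempala and Wibisono [VW26, Theorem 1 and Lemma 1]. It is designed for nonconvex sets and gives $\widetilde O(d\,S^2\Lambda)$ for convex bodies. Liu, Peng, Stepin, and Tang [LPST26] obtain $\widetilde O(d^2\sqrt{\Lambda\vee1})$ when $r=1$. Their bound can be better than ours for elongated targets, but it is never subquadratic.

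As for lower bounds, Vempala [Vem26] proved that sampling a parallelepiped from a cold start takes $\Omega(d^2/\log^2d)$ queries. Every parallelepiped has $S^2\Lambda\gtrsim d^2$, so those instances cannot be combined with Theorem 1.1 to give a separation.

We now describe the sampler. For a rate $a>0$, put
$$\mathcal K:=\{(x,t):V(x)\le at\},\qquad \mu(dx\,dt):=\frac{a\,e^{-at}\,dx\,dt}{\int e^{-V}},\qquad \pi^Z:=\mu|_{\mathcal K}. \tag{lift}$$
Then $\pi^Z$ is a logconcave probability measure with $X$-marginal $\pi$. The choice $a=d$ is the exponential lifting of [KV25]. One iteration of the proximal sampler [LST21] for $\pi^Z$, from a point $z$ and with step size $h$, has two steps:

- [Forward] Draw $W\sim\mathsf N(z-ah\,e_{d+1},hI)$.
- [Backward] Draw from $\mathsf N(W,hI)$ until the draw lies in $\mathcal K$, and move there.

Each backward trial costs one query and succeeds with probability $\ell(W):=\mathsf N(W,hI)(\mathcal K)$. In-and-Out [KVZ26] declares failure after $\tau$ unsuccessful trials.

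The next lemma says that the lift should have rate $a\approx S$, that the step size can then be nearly $S^{-2}$, and that $S$ can be read off an acceptance probability.

**Lemma 1.4.** *The following hold for every logconcave $\pi$.*

1. *$S^2\|\operatorname{cov}\pi\|\ge d/4$. If $a\ge S$, then $\|\operatorname{cov}\pi^Z\|\le7\|\operatorname{cov}\pi\|$.*
2. *If $a\ge S$, $\tau\ge3$, and $h=(4a^2\log\tau)^{-1}$, then $\mathbb E[\tau\wedge\ell(W)^{-1}]\le14$ when $z\sim\pi^Z$.*
3. *For $\sigma>0$ and independent $X\sim\pi$, $G\sim\mathsf N(0,I)$,*
$$1-\frac{\sigma S}{2}\le\mathbb E\Big[1\wedge\frac{f(X+\sigma G)}{f(X)}\Big]\le\frac{2}{\sigma S}.$$

**Technical ideas.** The cost of the backward step depends on how fast $\mu(\mathcal K+sB)$ grows with $s$. The analysis in [KV25] controls this growth through an inner ball. Instead, we use that the corresponding growth function of $f$ is logconcave. Its derivative at zero, which is $S$, then controls it at every scale. For convex bodies this is the Brunn–Minkowski argument of [VW26]. Lowering the rate from $d$ to $S$ stretches the lifted coordinate, and the varentropy argument of [KV26] shows that the stretch is affordable.

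For the lower bound, a random polytope hides the ellipsoid from anyone near the center. To see the ellipsoid, an algorithm must find an approximate null vector of a Gaussian matrix. As in [RV08, Vem26], we reveal the first violated constraint, which keeps the rows conditionally independent. We then observe that the rows are learned one at a time. The Lieb-concavity proof of the matrix Chernoff bound [Tro12] therefore applies to their posterior second moments, even though these are dependent. A restricted isometry estimate handles the few rows about which much has been learned.

**Preliminaries.** We write $B$ for the closed unit ball, $\|\cdot\|$ for Euclidean and operator norms, and $\wedge,\vee$ for minimum and maximum. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are universal. The Rényi divergence is $\mathcal R_q(\nu\|\pi)=\frac q{q-1}\log\|d\nu/d\pi\|_{L^q(\pi)}$, and $C_{\mathsf{PI}}$ is the Poincaré constant. Besides Prékopa's theorem that marginals preserve logconcavity, we use the following results.

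- *Varentropy* [FMW16, Theorem 2.3]: $\operatorname{Var}_\pi V\le d$.
- *KLS* [BKL26, SZ26]: $C_{\mathsf{PI}}(\nu)\lesssim\|\operatorname{cov}\nu\|$ for logconcave $\nu$. Using [Kla23] instead costs a factor $\log d$ in Theorem 1.1.
- *Contraction* [CCSW22, KO25]: an iteration of the proximal sampler with target $\nu$ multiplies the $\chi^2$-divergence to $\nu$ by at most $(1+h/C_{\mathsf{PI}}(\nu))^{-1}$.
- *Lieb's theorem* [Lie73]: for symmetric $H$, the map $M\mapsto\operatorname{tr}\exp(H+\log M)$ is concave on positive definite matrices.
- *Gaussian matrices* [DS01]: for $k\le d$, all singular values of a standard Gaussian $k\times d$ matrix are within $\sqrt k+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$.
- *Density bound* [LV07, Lemma 5.5]: a logconcave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$.

## 2 Step size of the lifted sampler via surface area

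This section proves Lemma 1.4.

**First claim.** Let $\bar x$ be the mean of $\pi$. The unit vector field $(x-\bar x)/\|x-\bar x\|$ has divergence $(d-1)/\|x-\bar x\|$. Apply the divergence theorem on each $L_u$, integrate over $u$, and use Jensen's inequality:
$$S\ge(d-1)\,\mathbb E_\pi\|X-\bar x\|^{-1}\ge\frac{d-1}{\sqrt{d\,\|\operatorname{cov}\pi\|}}.$$
Since $d\ge2$, this gives $S^2\|\operatorname{cov}\pi\|\ge d/4$.

The next step follows [KV26]. Under $\pi^Z$, the last coordinate is $T=(V(X)+\xi)/a$, with $\xi\sim\operatorname{Exp}(1)$ independent of $X$. By varentropy, $\operatorname{Var}T\le(d+1)/S^2\le6\|\operatorname{cov}\pi\|$. Cauchy–Schwarz gives $\|\operatorname{cov}\pi^Z\|\le\|\operatorname{cov}\pi\|+\operatorname{Var}T$, and the claim follows.

**Second claim.** We first bound the growth of the density under enlargement.

**Lemma 2.1.** *For $s\ge0$, let $V_s(x):=\min_{\|v\|\le s}V(x+v)$ and $F(s):=\int e^{-V_s}/\int e^{-V}$. Then $F'(0)=S$ and $F(s)\le e^{sS}$. Moreover, $\mu(\mathcal K+sB)\le e^{(a+S)s}$.*

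*Proof.* The level sets of $e^{-V_s}/\int e^{-V}$ are $L_u+sB$, so
$$F(s)=\int_0^{\max f}\operatorname{vol}(L_u+sB)\,du.$$
This is finite because $f$ decays exponentially. By Steiner's formula, $F$ is a polynomial with $F(0)=1$ and $F'(0)=S$. Since $V_s(x)$ is jointly convex in $(x,s)$, Prékopa's theorem shows that $\log F$ is concave. Hence $\log F(s)\le sS$.

If $(x,t)\in\mathcal K+sB$, then $at\ge V_s(x)-as$. Integrating over $t$ and then $x$ gives $\mu(\mathcal K+sB)\le e^{as}F(s)$. ∎

For $z=(x,t)$, we have
$$-at-\frac{\|w+ah\,e_{d+1}-z\|^2}{2h}=-aw_{d+1}-\frac{\|w-z\|^2}{2h}-\frac{a^2h}{2}.$$
Integrating over $z\in\mathcal K$ shows that the stationary law of $W$ is $e^{-a^2h/2}\,\ell(w)\,\mu(dw)$. Separating $w$ from $\mathcal K$ by a hyperplane gives $\ell(w)\le\exp(-\operatorname{dist}(w,\mathcal K)^2/2h)$.

Set $\eta=1/\log\tau\in(0,1)$, so that $(a+S)\sqrt{h/\eta}\le1$. By Lemma 2.1,
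$$\mathbb E\,\ell(W)^{\eta-1}\le\int e^{-\eta\operatorname{dist}(w,\mathcal K)^2/2h}\,\mu(dw)=\int_0^\infty se^{-s^2/2}\,\mu\big(\mathcal K+s\sqrt{h/\eta}\,B\big)\,ds\le\int_0^\infty se^{s-s^2/2}\,ds\le5.$$
Finally, $\tau\wedge\ell^{-1}\le\tau^\eta\ell^{\eta-1}=e\,\ell^{\eta-1}$, and $5e<14$.

**Third claim.** The expectation in the claim is $\mathbb E\,\psi(\sigma G)$, where
$$\psi(v):=\int f(x)\wedge f(x+v)\,dx=\int_0^{\max f}\operatorname{vol}\big(L_u\cap(L_u-v)\big)\,du.$$
We use the classical first variation of the covariogram [Mat75]. Decomposing a convex body $L$ into chords parallel to $v$ shows that, as $t\downarrow0$,
$$\frac{\operatorname{vol}L-\operatorname{vol}(L\cap(L-tv))}{t}\ \uparrow\ \frac12\int_{\partial L}|\langle v,n\rangle|,$$
where $n$ is the outer unit normal.

Let $\rho$ be the law of $n$ under the probability measure $S^{-1}\int\operatorname{area}|_{\partial L_u}\,du$, and put $p(v):=\frac S2\,\mathbb E_\rho|\langle v,n\rangle|$. By monotone convergence, $\psi(v)\ge1-p(v)$, and $t\mapsto\psi(tv)$ has right derivative $-p(v)$ at zero. Also, $\psi(0)=1$ and $\psi$ is logconcave by Prékopa's theorem. Together with Jensen's inequality, this gives
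$$1-p(v)\le\psi(v)\le e^{-p(v)}\le\mathbb E_\rho\,e^{-S|\langle v,n\rangle|/2}.$$
Take $v=\sigma G$ and average. For each $n$, the variable $\zeta=\langle G,n\rangle$ is standard normal. The claim follows from $\mathbb E|\zeta|\le1$ and $\mathbb Ee^{-\lambda|\zeta|}\le1/\lambda$.

## 3 Adaptive complexity from a warm start

We prove Theorem 1.1 first for a given rate $a\ge S$, and then show how to find such a rate. Put $\delta=\varepsilon/30$. To each rate with $a^2\Lambda\ge\frac12$, we attach the parameters
$$\tau=\Big\lceil\Big(\frac{C_1qa^2\Lambda}{\varepsilon}\Big)^5\Big\rceil,\qquad h=\frac1{4a^2\log\tau},\qquad N=\Big\lceil C_0\,qa^2\Lambda\log\tau\,\log\frac1\varepsilon\Big\rceil.$$
The constant $C_0$ is chosen below. We then take $C_1$ large enough that $140N\le\delta\sqrt\tau$. This is possible because $N/\varepsilon\lesssim C_0(qa^2\Lambda/\varepsilon)^2\log\tau$.

A *run* at rate $a$ draws $X_0\sim\pi_0$ and $\xi\sim\operatorname{Exp}(1)$, and starts at $(X_0,(V(X_0)+\xi)/a)$. It performs $N$ iterations with threshold $\tau$ and returns the $X$-coordinate. The *ideal run* is the same with no threshold.

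The starting point has density $\frac{d\pi_0}{d\pi}(x)$ with respect to $\pi^Z$. By data processing, every iterate of the ideal run, and every forward point $W$, has a density of $L^q$-norm at most $10$ with respect to its stationary law. This holds at every rate.

**A given rate $a\ge S$.** By Lemma 1.4(1) and KLS, $C_{\mathsf{PI}}(\pi^Z)\le C\Lambda$. Let $\mathsf P$ be the Markov operator of the ideal run, which is reversible. The operator $\mathsf P^N-\mathbb E_{\pi^Z}$ has norm at most $(1+h/(C\Lambda))^{-N/2}$ on $L^2$ and at most $2$ on $L^\infty$. By Riesz–Thorin interpolation and data processing, the ideal output law $\nu$ satisfies
$$\Big\|\frac{d\nu}{d\pi}\Big\|_{L^q(\pi)}\le1+20\Big(1+\frac h{C\Lambda}\Big)^{-N/q}\le1+\delta \tag{3.1}$$
once $C_0$ is large enough.

Couple the run with the ideal run until it fails. Given $W$, an iteration uses at most $U:=\tau\wedge\ell(W)^{-1}$ queries in expectation, and fails with probability $(1-\ell(W))^\tau\le U/\tau$. Let $q'=q/(q-1)$. Hölder's inequality and Lemma 1.4(2) give, at every iteration,
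$$\mathbb EU\le10\,(14\,\tau^{q'-1})^{1/q'}\le140\,\tau^{1/q}.$$
Therefore
$$\mathbb P(\text{failure})\le140N/\sqrt\tau\le\delta,\qquad \mathbb E[\text{queries}]\le1+140N\tau^{1/q}. \tag{3.2}$$
If $M_\infty\le10$, the factor $\tau^{1/q}$ is absent. Under the other hypothesis of Theorem 1.1, it is $O(1)$ whenever $a\lesssim S$.

**Finding the rate.** Tuning by acceptance rates is common practice [RGG97], and Lemma 1.4(3) justifies it here. For $j\ge0$, let $a_j=2^j/\sqrt\Lambda$, with parameters $\tau_j,N_j$.

A *trial* at level $j$ draws a fresh $X\sim\pi_0$, proposes $X'=X+(3200/a_j)G$, and accepts with probability $1\wedge e^{V(X)-V(X')}$. Level $j$ *passes* if at least half of $\lceil32\log\tau_j\rceil$ independent trials accept. A *round* tests $j=0,1,\dots$ until some level $J$ passes, and then performs an independent run at rate $a_J$. The algorithm repeats independent rounds until a run succeeds.

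Let $j^*$ be the first index with $a_{j^*}\ge3200\cdot800\,S$. Since $S^2\Lambda\ge\frac12$, we have $a_{j^*}\asymp S$. By Lemma 1.4(3), a trial started from $\pi$ accepts with probability at most $1/1600$ if $a_j<S$, and rejects with probability at most $1/1600$ if $j\ge j^*$. Since $M_2\le10$, Cauchy–Schwarz bounds both probabilities by $1/4$ under $\pi_0$. Hoeffding's inequality then gives
$$\mathbb P(J=j)\le\tau_j^{-4}\ \text{ if }a_j<S,\qquad \mathbb P(J\ge j)\le\tau_{j-1}^{-4}\ \text{ if }j>j^*. \tag{3.3}$$
In particular, $\mathbb P(a_J<S)\le\sum_j\tau_j^{-4}\le\delta$. By (3.2), a round succeeds with probability at least $1-2\delta$.

**Accuracy and cost.** The output measure of a round, restricted to success, is dominated by the output law of the round with an ideal run. By (3.1) and (3.3), the latter has a density of $L^q(\pi)$-norm at most $(1+\delta)+10\delta$. Hence
$$\mathcal R_q(\operatorname{law}X^*\,\|\,\pi)\le2\log\frac{1+11\delta}{1-2\delta}\le\varepsilon.$$

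The test and run at level $j$ never cost more than $O(\tau_j^2)$, and $\tau_j\lesssim\tau_{j-1}$. By (3.3), runs with $a_j<S$ and all work at levels $j>j^*$ contribute $O(1)$ expected queries. The tests at levels $j\le j^*$ use $O(j^*\log\tau_{j^*})$ queries and draws. By (3.2), a run with $S\le a_j\le a_{j^*}$ uses $O(N_{j^*})$ expected queries.

A round therefore costs $O(N_{j^*})$ queries and $O(\log^2\tau_{j^*})$ draws in expectation. Wald's identity completes the proof of Theorem 1.1. ∎

**Special cases.** We now prove Corollary 1.2. Under (ground-set), translate so that the ball is centered at zero and $\inf V=0$. Let $\|v\|\le s$ and $\lambda=s/r$. Convexity and $V\ge0$ give
$$V\Big(\frac x{1+\lambda}\Big)\le(1+\lambda)\,V\Big(\frac x{1+\lambda}\Big)\le V(x+v)+\lambda V(-v/\lambda)\le V(x+v)+10d\lambda.$$
Thus $F(s)\le(1+\lambda)^de^{10d\lambda}$, and differentiating at zero gives $S\le11d/r$.

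The other items follow from $S=\mathbb E_\pi\|\nabla V\|$. For the second, use Cauchy–Schwarz and the bound $\mathbb E_\pi\|\nabla V\|^2\le\mathbb E_\pi[\operatorname{tr}\nabla^2V]$, which is integration by parts along coordinate lines. ∎

## 4 Nearly quadratic complexity from a cold start

Throughout this section, $d$ is large, $m=\lfloor d/(8\log d)\rfloor$, and $r_0=3000$. Let $A$ be an $m\times d$ matrix with independent rows $g_i\sim\gamma:=\mathsf N(0,I_d)$, and let
$$\mathcal P:=\{x:\|Ax\|_\infty\le1\}.$$
Call $x$ *long* if $\|x\|\ge r_0$. Although $\mathcal P$ contains a subspace of dimension $d-m$, its long points are hard to find.

**Proposition 4.1.** *An algorithm that makes at most $Q=\lfloor cd^2/\log^6d\rfloor$ membership queries to $\mathcal P$ queries a long point of $\mathcal P$ with probability at most $1/10$.*

*Proof.* Fix the algorithm's randomness. For a small constant $c_1$ chosen below, set
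$$b=\frac m{40\log d},\qquad k=\Big\lfloor\frac{c_1m^2}{d\log d}\Big\rfloor.$$
Since $kb\asymp d^2/\log^5d$, we may choose $c$ so that $Q\log(2m+1)\le kb/2$.

*Simulating the oracle.* We maintain convex sets $\Omega_1,\dots,\Omega_m$, initially $\mathbb R^d$. Write $\nu_i=\gamma(\cdot\mid\Omega_i)$ and $u_i=-\log\gamma(\Omega_i)$. To answer a query $x$, process the $2m$ inequalities $\pm\langle g_i,x\rangle\le1$ in a fixed order, one per step:

- If both truth values have $\nu_i$-probability at least $e^{-b}$, inspect $g_i$, declare the true value, and intersect $\Omega_i$ with the corresponding halfspace.
- Otherwise, declare the likelier value and change nothing.

Answer NO at the first inequality declared violated, and YES if there is none. Stop the simulation as soon as a long query receives YES. The probability that any declaration is wrong is at most $2mQe^{-b}=o(1)$.

By induction, a given history of declarations occurs exactly when $A\in\prod_i\Omega_i$. Conditional on the history, $A$ therefore has law $\bigotimes_i\nu_i$. Each $\nu_i$ is a martingale. A step changes at most one of them, and its index is determined by the past. Let $\mathcal F$ denote the final history.

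*Freezing rows.* Freeze row $i$ the first time that $u_i>b$, and let $\tilde\nu_i$ be the martingale $\nu_i$ stopped at that time. Freezing is only a device of the analysis and does not affect the simulation. Let $\mathcal H$ be the final set of frozen rows.

There are at most $(2m+1)^Q$ final histories, and each has probability $e^{-\sum_iu_i}$. Hence
$$\mathbb P(|\mathcal H|>k)\le(2m+1)^Qe^{-kb}=o(1). \tag{4.1}$$

A step increases $u_i$ by at most $b$, so $\tilde\nu_i\le e^{2b}\gamma$ at all times. Let $v_i$ and $\Sigma_i$ be the mean and second-moment matrix of $\tilde\nu_i$. Jensen's inequality gives
$$e^{\|v_i\|^2}\le\mathbb E_{g\sim\tilde\nu_i}\,e^{\langle v_i,g\rangle}\le e^{2b+\|v_i\|^2/2},$$
so $\|v_i\|^2\le4b$. By the Brascamp–Lieb inequality, a standard Gaussian restricted to a convex set has covariance at most $I$. Thus
$$\Sigma_i\preceq I+v_iv_i^{\mathsf T}\preceq5b\,I. \tag{4.2}$$

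*The second moments are large in every direction.* Consider
$$\Phi:=\operatorname{tr}\exp\sum_{i=1}^m\log\Big(I-\frac{\Sigma_i}{10b}\Big),$$
which is well defined by (4.2). A step changes at most one $\Sigma_i$ and preserves its conditional expectation. By Lieb's theorem, $\Phi$ is a supermartingale. Its initial value is at most $d\,e^{-m/(10b)}$.

Since $\log(1-s)\ge-2s$ on $[0,\frac12]$, we have $\Phi\ge\exp\big(-\lambda_{\min}(\sum_i\Sigma_i)/(5b)\big)$. Markov's inequality at the final time gives
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_i\Sigma_i\Big)\le\frac m4\Big)\le d\,e^{-m/(20b)}=\frac1d. \tag{4.3}$$

*Frozen rows contribute little.* For a set of at most $k$ rows of $A$, form their Gram matrix and set its diagonal to zero. Let $D(A)$ be the largest operator norm obtained in this way. Then $D(A)\le2\max_{|\mathcal I|=k}\|A_{\mathcal I}A_{\mathcal I}^{\mathsf T}-dI\|$, where $A_{\mathcal I}$ consists of the rows in $\mathcal I$. The singular value bound and a union bound over at most $d^k$ sets give
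$$\mathbb E\,D(A)\le C\big(\sqrt{dk\log d}+k\log d\big)\le m/1000,$$
provided $c_1$ is small enough.

The product $\bigotimes_i\tilde\nu_i$ is also a martingale, because only one factor changes at a time. So a matrix $\tilde A$ drawn from its final value is, unconditionally, a standard Gaussian matrix. Its rows are independent given $\mathcal F$, so $\langle v_i,v_j\rangle=\mathbb E[\langle\tilde g_i,\tilde g_j\rangle\mid\mathcal F]$ for $i\ne j$. When $|\mathcal H|\le k$, Jensen's inequality yields
$$\Big\|\sum_{i\in\mathcal H}v_iv_i^{\mathsf T}\Big\|=\big\|(\langle v_i,v_j\rangle)_{i,j\in\mathcal H}\big\|\le4b+\mathbb E[D(\tilde A)\mid\mathcal F].$$
The last term exceeds $m/20$ with probability at most $1/50$. When it does not, (4.2) gives
$$\Big\|\sum_{i\in\mathcal H}\Sigma_i\Big\|\le k+4b+\frac m{20}\le\frac m8.$$
Unfrozen rows have $\tilde\nu_i=\nu_i$. Combining the last bound with (4.1) and (4.3), we find that with probability at least $49/50-o(1)$,
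$$\sum_{i\notin\mathcal H}\mathbb E\big[g_ig_i^{\mathsf T}\mid\mathcal F\big]\succeq\frac m8\,I. \tag{4.4}$$

*Conclusion.* Consider a final history that satisfies (4.4) and ends with a YES to a long query $x$. For some $i$, the variable $\zeta=\langle g_i,x\rangle$ has conditional second moment at least $r_0^2/8>10^6$. Its conditional law is logconcave.

Suppose that $\mathbb P(|\zeta|\le1\mid\mathcal F)\ge1/50$. The density bound then shows that its standard deviation is at most $100$. Chebyshev's inequality bounds the absolute value of its mean by $1+100\sqrt{50}$. Its second moment is then below $10^6$, a contradiction. Thus $\mathbb P(x\in\mathcal P\mid\mathcal F)<1/50$.

If the algorithm queries a long point of $\mathcal P$ under the true oracle, then either some declaration is wrong or the simulation stops at a long point that does lie in $\mathcal P$. The total probability is at most $2/50+o(1)$. ∎

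**The hard bodies.** Let $\Pi$ be the orthogonal projection onto $\ker A$, and define
$$\mathcal E:=\Big\{x:\frac{\|\Pi x\|^2}{2r_0^2}+\frac{\|Ax\|^2}{2m}\le1\Big\},\qquad K_A:=\mathcal E\cap\mathcal P.$$
Call $A$ *regular* if its singular values lie in $[\sqrt d/2,2\sqrt d]$, which happens with probability $1-o(1)$. The family in Theorem 1.3 consists of the bodies $2\sqrt d\,K_A$ with $A$ regular.

The linear map $x\mapsto(\Pi x/(\sqrt2r_0),\,Ax/\sqrt{2m})$ sends $\mathcal E$ onto the unit ball of $\ker A\times\mathbb R^m$. It sends each facet of $\mathcal P$ into a hyperplane at distance $(2m)^{-1/2}$ from the origin. A cap at distance $t$ has relative volume at most $e^{-dt^2/2}$, so
$$\frac{\operatorname{vol}(\mathcal E\setminus\mathcal P)}{\operatorname{vol}\mathcal E}\le2m\,e^{-d/(4m)}\le\frac1d. \tag{4.5}$$

For regular $A$, the semiaxes of $\mathcal E$ lie between $c/\sqrt{\log d}$ and $\sqrt2r_0$, and
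$$B\big(0,1/(2\sqrt d)\big)\subset K_A\subset B(0,\sqrt2r_0).$$
Surface area is monotone under inclusion of convex bodies. Applying Corollary 1.2(1) to $\mathcal E$, we obtain
$$\frac{\operatorname{area}(\partial K_A)}{\operatorname{vol}K_A}\le\frac{2\operatorname{area}(\partial\mathcal E)}{\operatorname{vol}\mathcal E}\lesssim d\sqrt{\log d}.$$

By (4.5), each one-dimensional marginal density of $K_A$ is at most twice that of $\mathcal E$. This bounds its variance from above and, with the density bound, from below. The covariances of $K_A$ and $\mathcal E$ therefore agree up to constant factors, and their eigenvalues lie between $c/(d\log d)$ and $C/d$. Scaling by $2\sqrt d$ gives the geometric assertions of Theorem 1.3.

**The lower bound.** For a uniform point of $\mathcal E$, the quantity $\|\Pi x\|^2/(2r_0^2)$ is at most $1$ and has mean $(d-m)/(d+2)=1-o(1)$. By (4.5), a uniform point of $K_A$ is therefore long with probability $1-o(1)$.

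Suppose that an algorithm samples every regular $K_A$ to total variation distance $1/2$ with at most $Q/10$ expected queries. Allow it $Q-1$ queries, and then query its output if it has one. For Gaussian $A$, this procedure queries a long point of $\mathcal P$ with probability at least $\frac12-\frac1{10}-o(1)$.

Every point of $\mathcal P$ that is not long lies in $\mathcal E$, since both terms defining $\mathcal E$ are then at most $1/2$. The oracles for $K_A$ and $\mathcal P$ thus give the same answers until a long point of $\mathcal P$ is queried. The procedure finds such a point with the same probability under the oracle for $\mathcal P$, contradicting Proposition 4.1. This proves Theorem 1.3. ∎
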